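\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\begin{document}

\title{Rate versus Robustness of Decomposable Pseudodistance Criteria in Large Continuous Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimators which minimize a decomposable pseudodistance over a whole family of densities. Such an estimator minimizes the sample mean of a Fisher consistent contrast that does not depend on the sample size $n$. The families are uniformly bounded and compact, with entropy $O(\varepsilon^{-1/\alpha})$ in the uniform norm for some $\alpha<1/2$. Errors are measured in $L_2$, and $\eta$ is the Hellinger distance between the data source and the target distribution. We prove the following.\medskip\newline
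\textbf{(i)} In every such family and for every $4\alpha/(1+2\alpha)\le\beta\le1$, some contrast has error $O(\eta^{\beta}+n^{-\alpha(1-\beta/2)})$, with a logarithmic factor at the left endpoint.\newline
\textbf{(ii)} In a suitable nonconvex subfamily of an $\alpha$-H\"older ball, \textsl{no contrast} with bias $O(\eta^\beta)$ has a better rate exponent. There the suboptimal exponent $\alpha/2$ of Birg\'e and Massart (1993) is the best one compatible with linear bias, or with sub-Gaussian deviation bounds.\newline
\textbf{(iii)} In another such subfamily, \textsl{every contrast} misses the minimax risk by a power of $n$ for infinitely many $n$, even without contamination.\newline
\textbf{(iv)} A supremum of decomposable criteria, also independent of $n$, has error $O(\eta+n^{-\alpha/(1+2\alpha)})$ in every such family.
\end{abstract}

\tableofcontents

\section{BASIC CONCEPTS AND RESULTS}

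Let $\lambda$ be a probability measure on $(\mathcal X,\mathcal A)$ and let $\cP=\{P_\theta:\theta\in\Theta\}$ be a family of distinct probability measures with densities $0\le p_\theta\le B$ with respect to $\lambda$. We write $\|\cdot\|$ for the norm of $L_2(\lambda)$ and put
\[
Q\cdot f=\int f\dd Q,\qquad \|\theta-\tau\|=\|p_\theta-p_\tau\|,\qquad h^2(Q,P)=\int\big(\sqrt{\mathrm dQ}-\sqrt{\mathrm dP}\big)^2 .
\]
The observations $X_1,\dots,X_n$ are i.i.d.\ by a probability measure $Q$ which need not belong to $\cP$. Their empirical measure is $P_n$. Expectation is denoted by $\E_Q$, or by $\E_\theta$ if $Q=P_\theta$. Positive constants $c,C$, and those implied by $\lesssim$, may depend on the family and on the estimator. They never depend on $n$, $\theta$, $Q$ or the scales under consideration.

In a nonatomic family a $\phi$-divergence between $P_\theta$ and $P_n$ does not depend on $\theta$, so minimizing it is useless unless $P_n$ is smoothed. Broniatowski and Vajda (2009) singled out a general class of criteria into which $P_n$ can be inserted as it stands.

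\paragraph{Definition 1.1.}
A \textsl{contrast} is a collection of measurable functions $\rho_\theta:\mathcal X\to\mathbb R$, integrable with respect to all members of $\cP$, such that
\begin{equation}
P_{\theta_0}\cdot\rho_\theta>P_{\theta_0}\cdot\rho_{\theta_0}\qquad\text{whenever }\theta\ne\theta_0. \label{fisher}
\end{equation}
It defines the \textsl{decomposable pseudodistance} $\fD(P_\theta,Q)=Q\cdot\rho_\theta-\inf_\tau Q\cdot\rho_\tau$. A \textsl{$\min\fD$-estimator} is any measurable choice
\begin{equation}
\theta_n\in\mathrm{argmin}_{\theta\in\Theta}\,P_n\cdot\rho_\theta . \label{est}
\end{equation}

This is the class of the cited paper, with its term $\fD^0(P_\theta)$ absorbed in $\rho_\theta$. The contrast may be tailored to the family in any way, but it is the same for all $n$. Existence of the minimizer is part of every hypothesis on $\theta_n$.

\paragraph{Example 1.1.}
Subject to integrability, the class contains the MLE, the power pseudodistance estimators of Basu et al.\ (1998) and the subdivergence estimators with a fixed escort parameter. It contains the R\'enyi pseudodistance estimators of order $r>0$, for which $\rho_\theta=-p_\theta^r/(P_\theta\cdot p_\theta^r)^{r/(1+r)}$. The \textsl{$L_2$-estimator} has $\rho_\theta=\|p_\theta\|^2-2p_\theta$.\medskip

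Broniatowski and Vajda compared the efficiency and robustness of several members of this class in parametric families. We ask what the class as a whole can achieve when the family is large.

\paragraph{Definition 1.2.}
The family $\cP$ is \textsl{of class $\alpha$} if its densities form a compact set in the uniform norm, and for every $\varepsilon>0$ this set contains a uniform $\varepsilon$-net of at most $\exp(A\varepsilon^{-1/\alpha})$ points, where $A$ is a constant.\medskip

By Kolmogorov and Tikhomirov (1961), this holds for every closed subset of the H\"older ball $\mathcal H_\alpha$, which consists of the Lebesgue densities $p$ on $[0,1]$ with
\[
\tfrac12\le p\le\tfrac32,\qquad |p(x)-p(y)|\le9|x-y|^\alpha .
\]
We assume throughout that $0<\alpha<1/2$.

\paragraph{Definition 1.3.}
An estimator $\theta_n$ has \textsl{rate exponent} $\nu>0$ if
\begin{equation}
R_n:=\sup_\theta\E_\theta\|\theta_n-\theta\|\le Cn^{-\nu}\quad\text{for all }n. \label{rate}
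\end{equation}
It has \textsl{bias exponent} $0<\beta\le1$ if
\begin{equation}
\limsup_{n\to\infty}\E_Q\|\theta_n-\theta\|\le C\,h(Q,P_\theta)^\beta\quad\text{for all }\theta\text{ and }Q. \label{bias}
\end{equation}
The infimum of $R_n$ over all estimators is the \textsl{minimax risk} $R_n^*$.\medskip

The benchmark for these exponents comes from estimators tuned to the sample size. The following classical bound is in the spirit of Le Cam (1973) and Birg\'e (1983).

\paragraph{Lemma 1.1.}
Let $N\subset\Theta$ be finite and let $\tilde\theta_n$ be the $L_2$-estimator restricted to $N$. Suppose that $\theta$ is within distance $\varepsilon$ of $N$ and that at most $N_0\ge2$ points of $N$ are within distance $d\le\infty$ of $\theta$. Then
\[
\E_\theta\|\tilde\theta_n-\theta\|\lesssim\varepsilon+\sqrt{\frac{\ln N_0}{n}}+|N|e^{-cnd^2}.
\]

\paragraph{Proof.}
Let $\tau_0\in N$ be nearest to $\theta$. If $\tilde\theta_n=\tau$ and $\|\tau-\theta\|\ge3\varepsilon$, then $2(P_n-P_\theta)\cdot(p_\tau-p_{\tau_0})\ge\frac89\|\tau-\theta\|^2$. By Bernstein's inequality this has probability at most $\exp(-cn\|\tau-\theta\|^2)$. Sum separately over the points within and beyond distance $d$, and integrate the tail.\qed

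Hence $R_n^*\lesssim n^{-\alpha/(1+2\alpha)}$ in every family of class $\alpha$. For the MLE and least squares over the whole family, the entropy method gives only $n^{-\alpha/2}$ (Birg\'e and Massart (1993), Wong and Shen (1995)). Birg\'e and Massart showed by examples that this loss is real, up to logarithms. Chatterjee (2014) and Kur and Rakhlin (2021) gave further lower bounds for least squares, while Han (2021) found families with a set structure in which the loss disappears. All these results concern a prescribed contrast. They leave open whether a better contrast would remove the loss, and at what cost.

We show that the worst-case cost is given exactly by the line
\begin{equation}
\nu=\alpha\Big(1-\frac\beta2\Big),\qquad \beta_\alpha:=\frac{4\alpha}{1+2\alpha}\le\beta\le1. \label{line}
\end{equation}
It joins the exponent $\alpha/2$ at $\beta=1$ with the exponent $\alpha/(1+2\alpha)$ at $\beta=\beta_\alpha$. Section 2 attains this line in every family of class $\alpha$, with a logarithmic factor at $\beta_\alpha$. Section 3 contains the main results. It constructs a family in which no contrast passes beyond the line, and a second family in which no contrast attains the minimax rate. Section 4 shows that the line does not restrict suprema of decomposable criteria.

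\section{MULTISCALE PSEUDODISTANCES}

Let $\cP$ be of class $\alpha$. Put $\varepsilon_k=2^{-k}B$ and fix uniform $\varepsilon_k$-nets $N_k\subset\Theta$, $k\ge0$, with $\ln|N_k|\le A\varepsilon_k^{-1/\alpha}$ and $N_0=\{\tau_0\}$. For a probability vector $\pi$ on $N_k$ let $f_\pi=\sum_\tau\pi(\tau)p_\tau$ and
\[
\ell_k(\pi)=-2f_\pi+\tfrac12\|f_\pi\|^2+\tfrac12\sum_\tau\pi(\tau)\|p_\tau\|^2+\varepsilon_k^2\sum_\tau\pi(\tau)^2 .
\]
This is a bounded function on $\mathcal X$, and
\begin{equation}
P_\theta\cdot\ell_k(\pi)+\|p_\theta\|^2=\tfrac12\|f_\pi-p_\theta\|^2+\tfrac12\sum_\tau\pi(\tau)\|\tau-\theta\|^2+\varepsilon_k^2\sum_\tau\pi(\tau)^2. \label{q}
\end{equation}
The right side has a unique minimizer $\pi_{k,\theta}$, which is continuous in $\theta$. Denote the corresponding mixture by $f_{k,\theta}$. For $\gamma>0$ we define
\begin{equation}
\rho_\theta=\sum_{k\ge0}\varepsilon_k^\gamma\,\ell_k(\pi_{k,\theta}). \label{multi}
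\end{equation}
For $\gamma=0$ we let $\rho_\theta$ be the contrast of the $L_2$-estimator. In both cases $\rho_\theta(x)$ is bounded and continuous in $\theta$, so that (\ref{est}) exists.

\paragraph{Theorem 2.1.}
Let $\cP$ be of class $\alpha$, let $\beta_\alpha\le\beta\le1$ and put $\gamma=2/\beta-2$. Then $\rho_\theta$ is a contrast, and for all $n\ge2$, $\theta_0$ and $Q$,
\[
\E_Q\|\theta_n-\theta_0\|\lesssim h(Q,P_{\theta_0})^\beta+L_n\,n^{-\alpha(1-\beta/2)},
\]
where $L_n=1$ if $\beta>\beta_\alpha$ and $L_n=\ln n$ if $\beta=\beta_\alpha$.

\paragraph{Proof.}
Let first $\gamma>0$. The right side of (\ref{q}) is at least $\|f_\pi-p_\theta\|^2$, and for a suitable point mass it is at most $2\varepsilon_k^2$. Hence $\|f_{k,\theta}-p_\theta\|\le\frac32\varepsilon_k$. It also remains convex in $\pi$ when $\frac12\|f_\pi\|^2$ is subtracted. For $g_k=f_{k,\theta}-f_{k,\theta_0}$ we therefore have
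\begin{equation}
P_{\theta_0}\cdot\big[\ell_k(\pi_{k,\theta})-\ell_k(\pi_{k,\theta_0})\big]\ge\tfrac12\|g_k\|^2,\qquad\|g_k\|\ge\|\theta-\theta_0\|-3\varepsilon_k. \label{signal}
\end{equation}
This proves (\ref{fisher}).

Put $\eta=h(Q,P_{\theta_0})$. The identity $q-p=2\sqrt p\,(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ gives, for $|g|\le B$,
\begin{equation}
|(Q-P_{\theta_0})\cdot g|\le2\eta\sqrt B\,\|g\|+B\eta^2\le\tfrac18\|g\|^2+9B\eta^2. \label{hell}
\end{equation}
Let $Z_k=\max_{\tau\in N_k}|(P_n-Q)\cdot(p_\tau-p_{\tau_0})|$. Every point of $N_k$ is uniformly within $\varepsilon_{k-1}$ of $N_{k-1}$, so Hoeffding's inequality yields $\E_QZ_k\le\E_QZ_{k-1}+C\varepsilon_k^{1-1/(2\alpha)}n^{-1/2}$. Moreover $Z_k\le Z_i+2\varepsilon_i$ for all $i,k$, and we may take $\varepsilon_i$ of order $n^{-\alpha}$. Thus
\begin{equation}
\E_QZ_k\lesssim\min\big\{\varepsilon_k^{1-1/(2\alpha)}n^{-1/2},\ n^{-\alpha}\big\}. \label{chain}
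\end{equation}
Now take $\theta=\theta_n$. Since $|(P_n-Q)\cdot g_k|\le2Z_k$, relations (\ref{signal}) and (\ref{hell}) imply
\[
0\ge P_n\cdot(\rho_{\theta_n}-\rho_{\theta_0})\ge\sum_k\varepsilon_k^\gamma\Big[\tfrac14\|g_k\|^2-18B\eta^2-4Z_k\Big].
\]
If $r=\|\theta_n-\theta_0\|>0$, then some $k$ satisfies $r/12<\varepsilon_k\le r/6$, and for this $k$ we have $\|g_k\|\ge r/2$. As $0<\gamma\le1/(2\alpha)-1$, it follows from (\ref{chain}) that
\[
\E_Qr^{2+\gamma}\lesssim\eta^2+\sum_k\varepsilon_k^\gamma\,\E_QZ_k\lesssim\eta^2+L_n\,n^{-\alpha(1+\gamma)} .
\]
For $\gamma=0$ the same bound follows from $r^2\le2(P_n-P_{\theta_0})\cdot(p_{\theta_n}-p_{\theta_0})$, from (\ref{hell}), and from $\sup_kZ_k\le Z_i+2\varepsilon_i$. Raising it to the power $1/(2+\gamma)=\beta/2$ completes the proof.\qed

\paragraph{Remark 2.1.}
The case $\gamma=0$ is the classical bound of Birg\'e and Massart (1993). Apart from its last term, $\ell_k$ is the $Q$-aggregation criterion of Dai et al.\ (2012), studied for densities by Bellec (2017). They minimize it under $P_n$. Here it is minimized under $P_\theta$, which makes every term of (\ref{multi}) minimal in expectation at the true parameter. Giving small weights to fine scales is familiar from distances of negative smoothness, see Singh et al.\ (2018).

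\section{LIMITS OF DECOMPOSABILITY}

In this section $\lambda$ is the Lebesgue measure on $[0,1]$, all densities of the family lie between $1/2$ and $3/2$, and parameters are identified with their densities. Integrals are taken with respect to $\lambda$. Every contrast then satisfies $\rho_\theta\in L_1(\lambda)$, and nothing else is assumed about it.

\subsection{Cells and second differences}

Let $\psi$ be the piecewise linear function with the values $0,-\frac12,1,-\frac12,0$ at the points $0,\frac14,\frac12,\frac34,1$, and zero outside $[0,1]$. It is orthogonal to all affine functions. At the \textsl{level} $m$ we divide $[0,1]$ into $D=4^m$ equal bins and put
\[
\psi_{m,j}(x)=\psi(Dx-j),\qquad\psi_v=\sum_{j=0}^{D-1}v_j\psi_{m,j}\quad\text{for }v\in\{-1,0,1\}^D .
\]
The functions $\psi_{m,j}$ of all levels, including $\psi=\psi_{0,0}$, are mutually orthogonal, and $\|\psi_{m,j}\|^2=1/(6D)$. Also $|\psi_v|\le1$ and $|\psi_v(x)-\psi_v(y)|\le6(D|x-y|)^\alpha$.

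Both families constructed below contain the \textsl{axis} and two \textsl{end points},
\begin{equation}
u_t=1+t\psi\qquad\text{for }|t|\le\tfrac14\ \text{ and for }\ t=\pm\tfrac12, \label{axis}
\end{equation}
and we assume this from now on. Let $T_m$ be the set of multiples of $2^{-m^2}$ in $[-\frac14,\frac14]$. The remaining densities will be attached to the points $u_t$, $t\in T_m$, in directions supplied by the next lemma.

\paragraph{Lemma 3.1.1.}
There is an $m_*$ such that for $m\ge m_*$ and $D=4^m$ one can find disjoint sets $V_{m,t}=-V_{m,t}$, $t\in T_m$, of nonzero vectors in $\{-1,0,1\}^D$ with the following properties.

(a) Each set has at least $(3/2)^{D/64}$ elements. Any two distinct vectors $v,v'$ of $\{0\}\cup\bigcup_tV_{m,t}$ differ in at least $D/1280$ coordinates, so that $\|\psi_v-\psi_{v'}\|\ge1/100$.

(b) If $S\subset\{-1,1\}^D$ has at least $2^{D-1}$ elements, then for every $t\in T_m$ there are $\sigma,\sigma'\in S$ with $(\sigma-\sigma')/2\in V_{m,t}$.

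\paragraph{Proof.}
Split the coordinates into $k=D/64$ groups of $64$. For each $t$, form a set $I_t$ by choosing one coordinate at random from each group. By Hoeffding's inequality, $|I_t\cap I_{t'}|>k/20$ has probability at most $e^{-k/500}$ for $t\neq t'$. Since $|T_m|\le2^{m^2}$, for large $m$ we can fix the sets so that all these intersections have at most $k/20$ elements.

Following Gilbert and Varshamov, let $W_t$ be a maximal linear subspace of $\mathbb F_3^{I_t}$ whose nonzero vectors have at least $k/10$ nonzero coordinates. By maximality, every coset of $W_t$ contains a vector with fewer than $k/10$ nonzero coordinates. The number of cosets is thus at most $\sum_{i<k/10}\binom ki2^i\le2^{0.57k}<2^{k-1}$. Identify $\mathbb F_3$ with $\{-1,0,1\}$, extend vectors by zeros, and put $V_{m,t}=W_t\setminus\{0\}$. Then (a) holds.

In (b), at least $2^{k-1}$ elements of $S$ agree outside $I_t$. Two of them, $\sigma\ne\sigma'$, have restrictions to $I_t$ in the same coset. Since $(\sigma-\sigma')/2\equiv\sigma'-\sigma\pmod3$, this vector belongs to $V_{m,t}$.\qed

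Fix a contrast and a $\min\fD$-estimator. For bounded measurable $q$ and $s\in\Theta$ define
\[
G(q)=\sup_\theta\Big(-\int\rho_\theta\,q\Big),\qquad\cC(s)=\Big\{q:\ G(q)=-\int\rho_s\,q\Big\}.
\]
The function $G$ is convex. The \textsl{cell} $\cC(s)$ is convex and contains $s$, and $G$ is linear on it. These objects are standard in the theory of scoring rules (Savage (1971), Gneiting and Raftery (2007), Lambert et al.\ (2008)). We measure the curvature of $G$ by the second differences
\[
\Delta(q,z)=G(q+z)+G(q-z)-2G(q).
\]
By convexity,
\begin{equation}
\Delta(q,\kappa z)\le\kappa\,\Delta(q,z)\qquad\text{for }0\le\kappa\le1. \label{shrink}
\end{equation}
Suppose that $q=\sum_iw_is_i$ is a convex combination of parameters, and that $s_i\pm z\in\cC(s_i)$ for all $i$. Then
\begin{equation}
G(q+z)+G(q-z)\le\sum_iw_i\big[G(s_i+z)+G(s_i-z)\big]=2\sum_iw_iG(s_i). \label{hull}
\end{equation}
In particular, if the cells of two parameters $q+g$ and $q-g$ both contain the displacements $\pm z$, then
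\begin{equation}
\Delta(q,z)\le\Delta(q,g). \label{transfer}
\end{equation}

\paragraph{Lemma 3.1.2.}
There is a $c_0>0$ such that for every $\eta=2^{-i}\le1/16$, some multiple $t$ of $\eta$ with $|t|<1/8$ satisfies $\Delta(u_t,\eta\psi)\ge c_0\eta^2$.

\paragraph{Proof.}
Subtracting $\rho_{u_0}$ from all $\rho_\theta$ does not change $\Delta$. We may thus assume that the convex function $g(t)=G(u_t)$ has $g(0)=0$ and, by (\ref{fisher}), $g(\pm\frac18)>0$. The sum of the second differences in question telescopes to
\[
g(\tfrac18)-g(\tfrac18-\eta)+g(-\tfrac18)-g(-\tfrac18+\eta)\ge8\eta\big[g(\tfrac18)+g(-\tfrac18)\big].
\]
It has fewer than $1/(4\eta)$ terms.\qed

We next show that a small risk forces large cells. Let $\theta(n)$ be the estimate computed from a sample from $s$ whose size is Poisson with mean $n$. An empty sample counts as $\theta(n)\ne s$.

\paragraph{Definition 3.1.1.}
A parameter $s$ is \textsl{recognized from $n$} if
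\begin{equation}
\sum_{k\ge1}\frac1k\,\Prob\big(\theta(kn)\ne s\big)\le\frac1{32}. \label{recog}
\end{equation}

Suppose that $s$ is at distance at least $d$ from all other parameters and that, for some $\delta>0$,
\begin{equation}
\E_s\|\theta_N-s\|\le\omega d\,(N/n)^{-\delta}\qquad\text{for all }N\ge n/2. \label{crit}
\end{equation}
By Markov's inequality and the Poisson tail bound, the sum in (\ref{recog}) is then at most $\sum_k[\omega(k/2)^{-\delta}+e^{-kn/8}]/k$. So $s$ is recognized from $n$ once $\omega$ and $1/n$ are small enough in terms of $\delta$.

From now on we put $a=1/64$.

\paragraph{Lemma 3.1.3.}
Let $s$ be recognized from $n\geq 1$.

(a) Then $s\pm\eta\psi\in\cC(s)$ for $0\le\eta\le1/(10\sqrt n)$.

(b) If $n=D=4^m$, then $s+a\psi_\sigma\in\cC(s)$ for all but a fraction $1/16$ of the vectors $\sigma\in\{-1,1\}^D$.

\paragraph{Proof.}
For $\theta\ne s$ put $f=\rho_s-\rho_\theta$ and $b=-\int fs>0$. Let $Y=\sum_if(X_i)$, the sum being over a Poisson sample of mean size $n$. Then $\E Y=-nb$, and $Y>0$ implies $\theta(n)\ne s$. We claim that
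\begin{equation}
\E|Y-\E Y|\le3nb. \label{mad}
\end{equation}
Let $S_k$ be a random walk with steps distributed as $Y$, and let $\tau=\min\{k\geq1:S_k\le0\}$. The identity of Sparre Andersen (Feller (1971), Section XII.7) states that
\[
\E\tau=\sum_{k\ge0}\Prob(S_1>0,\dots,S_k>0)=\exp\sum_{k\ge1}\frac1k\,\Prob(S_k>0).
\]
By (\ref{recog}) this is at most $e^{1/32}$. Since $-S_\tau\ge S_1^-$, Wald's identity gives $\E Y^-\le nb\,e^{1/32}$. Then $\E|Y-\E Y|=2\E(Y+nb)^-\le2\E Y^-$, which proves (\ref{mad}).

(a) Let $g=\arcsin\big(\psi/(2\sqrt n\,s)\big)$ and $U=\sum_ig(X_i)$. For a Poisson sample,
\[
\E\big[(Y-\E Y)e^{\mathrm iU}\big]=\E e^{\mathrm iU}\cdot n\int f\,(e^{\mathrm ig}-1)\,s,
\]
and $|\E e^{\mathrm iU}|\ge\exp(-n\int s\sin^2g)\ge e^{-1/2}$. The imaginary part of the integral is $\int f\psi/(2\sqrt n)$. Hence (\ref{mad}) gives $|\int f\psi|\le10\sqrt n\,b$, so that $\int f\,(s\pm\eta\psi)\le0$. This holds for every $\theta\neq s$, as required.

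(b) We extract independent fair signs $\sigma_j$ from the sample. Let $\mu_j\in[\frac12,\frac32]$ be the expected number of points in the bin $j$. If this bin is empty, let $\sigma_j$ be a fair coin. Otherwise pick one of its points $X$ at random and draw $\sigma_j\in\{-1,1\}$ with the conditional mean
\[
\frac{\mu_j}{4(1-e^{-\mu_j})}\cdot\frac{\psi_{m,j}(X)}{s(X)}\in[-1,1].
\]
Since $\int\psi_{m,j}=0$, the sign $\sigma_j$ is fair given the number of points in the bin. Let $Y_j$ be the contribution of the bin to $Y$. The pairs $(\sigma_j,Y_j)$ are independent, and $\E\sigma_jY_j=\frac D4\int f\psi_{m,j}$. Therefore
\begin{equation}
\E[Y\,|\,\sigma]=D\Big(-b+\frac14\int f\psi_\sigma\Big). \label{cmean}
\end{equation}
Fix a value of $\sigma$. Let $U_j$ and $U_j'$ be independent variables with the conditional laws of $Y_j$ given the signs $\sigma_j$ and $-\sigma_j$, respectively. We can generate $Y_j$ by choosing between them with a fair coin. Jensen's inequality, applied conditionally on all the $U_j$, gives $\E|Y-\E Y|\ge\frac12\E|\sum_j(U_j-\E U_j)|$. By (\ref{mad}),
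\begin{equation}
\E\big[\,|Y-\E[Y|\sigma]|\ \big|\ \sigma\big]\le6Db. \label{cmad}
\end{equation}
Suppose that $s+a\psi_\sigma\notin\cC(s)$ for this value of $\sigma$. Then some $\theta$ has $\int f\psi_\sigma>64b$, and for this $\theta$ the mean (\ref{cmean}) exceeds $15Db$. By (\ref{cmad}) and Markov's inequality, $\Prob(\theta(n)\ne s\,|\,\sigma)\ge\Prob(Y>0\,|\,\sigma)\ge1/2$. As $\Prob(\theta(n)\ne s)\le1/32$, such values of $\sigma$ form a fraction at most $1/16$.\qed

\paragraph{Corollary 3.1.1.}
Let at most four parameters $s_i$ be recognized from $4^m$, where $m\ge m_*$. Then for every $t\in T_m$ there is a $v\in V_{m,t}$ such that $s_i\pm a\psi_v\in\cC(s_i)$ for all $i$.

\paragraph{Proof.}
The set $S$ of all $\sigma$ with $s_i\pm a\psi_\sigma\in\cC(s_i)$ for all $i$ contains at least half of $\{-1,1\}^D$. Apply Lemma 3.1.1(b) and use the convexity of the cells.\qed

The displacement $a\psi_v$ has a fixed amplitude, however fine the level is. By (\ref{transfer}) and (\ref{shrink}), $G$ is therefore very flat along a small multiple of $\psi_v$. If the family contains parameters in this direction, the argument can be repeated with them.

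\paragraph{Lemma 3.1.4.}
Let $m_*\le m_1<\dots<m_L$, let $0<e_1,\dots,e_L\le a$ and let $t\in T_{m_1}$. Suppose that $u_{\pm1/2}$ are recognized from $4^{m_1}$. Suppose also that for $i<L$ all the densities $u_t+e_i\psi_v$, $v\in V_{m_i,t}$, are parameters recognized from $4^{m_{i+1}}$. Then
\[
\Delta(u_t,e_L\psi_v)\le C_0\prod_{i=1}^L\frac{e_i}{a}\qquad\text{for some }v\in V_{m_L,t},
\]
where $C_0$ depends only on the contrast.

\paragraph{Proof.}
Corollary 3.1.1 for the end points, together with (\ref{hull}), gives a $v_1\in V_{m_1,t}$ with
\[
\Delta(u_t,a\psi_{v_1})\le C_0:=2\max G(u_{\pm1/2})-2\inf_{|t'|\le1/4}G(u_{t'})<\infty .
\]
Given $v_i$, apply the corollary to the two parameters $u_t\pm e_i\psi_{v_i}$. By (\ref{transfer}) we get a $v_{i+1}\in V_{m_{i+1},t}$ with $\Delta(u_t,a\psi_{v_{i+1}})\le\Delta(u_t,e_i\psi_{v_i})$. By (\ref{shrink}), $\Delta(u_t,e_i\psi_{v_i})\le(e_i/a)\Delta(u_t,a\psi_{v_i})$ for each $i$. The result follows by induction.\qed

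\subsection{Rate versus bias in a H\"older family}

Put $e_m=4^{-\alpha m}$, and increase $m_*$ so that $e_{m_*}\le a$. Let $\cP_\alpha$ consist of the densities (\ref{axis}) and of
\begin{equation}
u_t+e_m\psi_v,\qquad m\ge m_*,\quad t\in T_m,\quad v\in V_{m,t}. \label{fam}
\end{equation}
All limit points lie on the axis, so $\cP_\alpha$ is a closed subset of $\mathcal H_\alpha$. Projecting on the span of the level $m$, we see from Lemma 3.1.1(a) that each density (\ref{fam}) is at distance at least $e_m/100$ from all the other parameters. The end points are isolated too.

\paragraph{Theorem 3.2.1.}
If a $\min\fD$-estimator in the family $\cP_\alpha$ has rate exponent $\nu$ and bias exponent $\beta$, then
\[
\nu\le\alpha\Big(1-\frac\beta2\Big).
\]
This remains true if (\ref{bias}) is replaced by the weaker assumption
\begin{equation}
\limsup_{n\to\infty}\E_Q\|\theta_n-\theta\|\le C|\eta|^\beta\quad\text{for all }\theta,\ |\eta|\le\tfrac14\text{ and }\frac{\mathrm dQ}{\mathrm d\lambda}=\theta+\eta\psi. \label{weak}
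\end{equation}

\paragraph{Proof.}
For such $Q$ we have $h(Q,P_\theta)\le|\eta|$, so (\ref{weak}) is indeed weaker. Suppose that $\nu>\alpha(1-\beta/2)$. Choose $\kappa$ with $1-\beta/2<\kappa<\min\{1,\nu/\alpha\}$. Since $1/(1-\kappa)>2/\beta$, we can fix an $L$ with
\begin{equation}
1+\kappa+\dots+\kappa^{L-1}>2/\beta. \label{L}
\end{equation}
Let $m$ be large, and put $m_L=m$ and $m_i=\lfloor\kappa m_{i+1}\rfloor$ for $i<L$. Then $m_i=\kappa^{L-i}m+O(1)$.

By (\ref{rate}), a parameter of the level $m_i$, $i<L$, satisfies (\ref{crit}) with $n=4^{m_{i+1}}$, $\delta=\nu$ and
\[
\omega\lesssim4^{-\nu m_{i+1}}/e_{m_i}\le4^{-(\nu-\alpha\kappa)m_{i+1}}\to0 .
\]
It is thus recognized from $4^{m_{i+1}}$. In the same way the end points are recognized from $4^{m_1}$. By Lemma 3.1.4, for every $t\in T_{m_1}$ there is a $v\in V_{m,t}$ with
\begin{equation}
\Delta(u_t,e_m\psi_v)\lesssim e_m^{\,1+\kappa+\dots+\kappa^{L-1}}. \label{flat}
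\end{equation}

Let $\eta$ be the largest power of $1/2$ with $C\eta^\beta\le e_m/200$, where $C$ is the constant in (\ref{weak}). Let $s$ be a parameter of the level $m$, and let $Q$ have density $s+\eta\psi$ or $s-\eta\psi$. By (\ref{weak}), under $Q$ the event $\theta_n=s$ has probability at least $1/3$ for all large $n$. By the law of large numbers, $Q\cdot(\rho_s-\rho_\theta)\le0$ for every $\theta$. This means that $s\pm\eta\psi\in\cC(s)$.

Since $\ln(1/\eta)=O(m)$, the number $\eta$ is a multiple of $2^{-m_1^2}$ for large $m$. The point $t$ of Lemma 3.1.2 therefore belongs to $T_{m_1}$. Applying (\ref{transfer}) to the pair $u_t\pm e_m\psi_v$ of (\ref{flat}), we obtain
\[
e_m^{2/\beta}\lesssim c_0\eta^2\le\Delta(u_t,\eta\psi)\le\Delta(u_t,e_m\psi_v)\lesssim e_m^{\,1+\kappa+\dots+\kappa^{L-1}} .
\]
As $m\to\infty$, this contradicts (\ref{L}).\qed

\paragraph{Corollary 3.2.1.}
In the family $\cP_\alpha$, for every $0<\beta\le1$, the supremum of the rate exponents of all $\min\fD$-estimators with bias exponent $\beta$ equals
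\[
\min\Big\{\alpha\Big(1-\frac\beta2\Big),\ \frac{\alpha}{1+2\alpha}\Big\}.
\]

\paragraph{Proof.}
Theorem 2.1, applied with the exponent $\max\{\beta,\beta_\alpha\}$, shows that the supremum is at least this number. Theorem 3.2.1 bounds it by the first term. For the second term consider the densities $u_0+e_m\psi_v$, $v\in V_{m,0}$. There are at least $\exp(c4^m)$ of them, they are $e_m/100$-separated, and their mutual Kullback divergences are $O(e_m^2)$. Fano's lemma gives $R_n^*\gtrsim e_m$ for $n\le c4^m/e_m^2$, so no estimator has $\nu>\alpha/(1+2\alpha)$.\qed

The entropy method usually delivers its rates as exponential inequalities, see Wong and Shen (1995). In this form its exponent cannot be improved by any change of contrast.

\paragraph{Corollary 3.2.2.}
If a $\min\fD$-estimator in the family $\cP_\alpha$ satisfies
\[
\Prob_\theta\big(\|\theta_n-\theta\|\ge r\big)\le Ce^{-cnr^2}\qquad\text{for all }\theta,\ n\text{ and }r\ge Cn^{-\nu},
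\]
then $\nu\le\alpha/2$.

\paragraph{Proof.}
We may assume $\nu\le1/2$, and then integration gives (\ref{rate}). For $Q$ as in (\ref{weak}), the Kullback divergence of $Q$ from $P_\theta$ is at most $2\eta^2$. For any event $E$ determined by $n$ observations, the data processing inequality gives
\[
2n\eta^2\ge\Prob_Q(E)\ln\frac1{\Prob_\theta(E)}-\ln2 .
\]
Hence $\limsup_n\Prob_Q(\|\theta_n-\theta\|\ge r)\le2\eta^2/(cr^2)$ for every $r>0$. The errors are bounded, so integration over $r$ yields (\ref{weak}) with $\beta=1$.\qed

\paragraph{Remark 3.2.1.}
That many small bumps can fit the noise of a sample is the mechanism behind the examples of Birg\'e and Massart (1993). For a given contrast one scale of bumps suffices. An arbitrary contrast can defend itself at that scale by becoming flat, as (\ref{multi}) does. Lemma 3.1.4 shows that it has to do so at every scale, and that the effects multiply.

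\subsection{Loss of rate without contamination}

If the family is locally one-dimensional at some scales, the sampling noise can take over the role of the perturbation $\eta\psi$. No assumption on the bias is then needed.

\paragraph{Theorem 3.3.1.}
For every $0<\alpha<1/2$ there exist $\delta>0$ and a closed family $\cP\subset\mathcal H_\alpha$ in which every $\min\fD$-estimator satisfies
\[
\limsup_{n\to\infty}\frac{R_n}{n^\delta R_n^*}=\infty .
\]

\paragraph{Proof.}
\textsl{Step 1. The family.} Since $\mathcal H_\alpha$ decreases with $\alpha$, we may assume $\alpha\ge1/4$. Fix an integer $K\ge6$ with $(K+1)/(2K+13)>\alpha$. Besides (\ref{axis}), the family consists of \textsl{stages} indexed by $j=j_0(2K+14)^r$, $r\ge0$, where $j_0$ is a large integer. For the stage $j$ we put $x=4^{-j}$ and use the following quantities.
\[
\begin{array}{c|c|c|c|c|c}
i&m_i&D_i=4^{m_i}&e_i&d_i&n_i\\\hline
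1&j&x^{-1}&x^4&x^4&x^{-11}\\
2&11j&x^{-11}&x^K&x^K&x^{-2K-13}\\
3&(2K+13)j&x^{-2K-13}&x^{K+1}&x^{2K+7}&x^{-4K-16}
\end{array}
\]
Note that $n_1=D_2$ and $n_2=D_3$. Put also $w=x^{K+2}$ and $\zeta=x^{K+6}/10$.

The stage has three layers. For $i=1,2$, the layer $i$ consists of the densities $u_t+e_i\psi_v$ with $t\in T_j$ and $v\in V_{m_i,t}$. For every multiple $t$ of $w$ with $|t|<1/8$ and every $v\in V_{m_3,t}$, the layer $3$ contains the \textsl{segment}
\begin{equation}
s_y=u_{t+yw}+(2+y)e_3\psi_v,\qquad y\in[-1,1]\cap\zeta\mathbb Z. \label{seg}
\end{equation}
For large $j_0$ all multiples of $w$ in $[-\frac14,\frac14]$ belong to $T_j$, and the family is a closed subset of $\mathcal H_\alpha$. All layers use different levels. By projection on these levels, a point of the layer $i$ is at distance at least $d_i/1000$ from all the other parameters, and distinct segments of the stage are at least $e_3/100$ apart.

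\textsl{Step 2. The minimax risk.} We claim that
\begin{equation}
R_N^*\lesssim x^{1/2}d_i\qquad\text{for }N\ge n_i/2,\quad i=1,2,3. \label{mm}
\end{equation}
Apply Lemma 1.1 to the finite set formed by the end points, a grid of mesh $x^{2K+8}$ on the axis, all earlier stages, and the layers $1,\dots,i$ of the present stage. The logarithm of its cardinality is $O(D_i)$, and every parameter is within $O(xd_i)$ of it. For $i=1,2$ we have $\sqrt{D_i/n_i}=xd_i$, which gives (\ref{mm}).

For $i=3$ take $d=e_3/300$. A ball of radius $d$ meets at most one segment of the stage and contains at most one other point off the axis. Thus the number $N_0$ of Lemma 1.1 is at most $x^{-C}$. Moreover $n_3d^2\gtrsim D_3/x$, so the last term of that lemma is negligible. We get $R_N^*\lesssim x^{2K+8}\sqrt{\ln(1/x)}$, and (\ref{mm}) follows.

Since $\alpha\ge1/4$, we also have $R_N^*\lesssim N^{-1/6}$ for all $N$. Put $\delta=1/(96(2K+7))$. The geometric mean of this bound and (\ref{mm}), with the weights $12\delta$ and $1-12\delta$, gives
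\[
R_N^*\lesssim x^{1/4}d_i\,N^{-2\delta}\qquad\text{for }N\ge n_i/2 .
\]
Suppose now, contrary to the assertion, that $R_N\lesssim N^\delta R_N^*$ for all $N$. Then (\ref{crit}) holds for the layer $i$ with $n=n_i$ and $\omega\lesssim x^{1/4}$. So for large $j$, every point of the layer $i$ is recognized from $n_i$. The end points are recognized from $D_1$, because $R_N\lesssim N^{\delta-1/6}$.

\textsl{Step 3. A flat direction.} By Lemma 3.1.2 we can fix a multiple $t$ of $w$, $|t|<1/8$, with
\begin{equation}
\Delta_t:=\Delta(u_t,w\psi)\ge c_0x^{2K+4}. \label{curv}
\end{equation}
Lemma 3.1.4 with $L=2$ provides four points $u_{t+w}\pm g_+$ and $u_{t-w}\pm g_-$ of the layer $2$ such that $\Delta(u_{t\pm w},g_\pm)\lesssim e_1e_2=x^{K+4}$. By Corollary 3.1.1 there is a $v\in V_{m_3,t}$ such that the cells of all four points contain the displacements $\pm a\psi_v$.

Consider $F(q)=G(q)+\int\rho_{u_t}q$. This function is convex and nonnegative, vanishes at $u_t$, and has the same second differences as $G$. The sum of its values at the four points is
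\[
M=\Delta(u_{t+w},g_+)+\Delta(u_{t-w},g_-)+2\Delta_t\lesssim x^{K+4}+\Delta_t .
\]
For $|y|\le1$, the density $u_{t+yw}$ is a convex combination of the four points with weights at most $1/2$. Hence (\ref{hull}) shows that
\[
0\le F(u_{t+yw}+\xi\psi_v)\le M\qquad\text{for }|y|\le1,\ |\xi|\le a .
\]
For $|\xi|\le a/2$, all subgradients of this function of $\xi$ are therefore at most $2M/a$ in absolute value. Consider the segment (\ref{seg}) with the chosen $t$ and $v$. At its point $s_y$ one such subgradient is $\int(\rho_{u_t}-\rho_{s_y})\psi_v$. Consequently
\begin{equation}
\Big|\int(\rho_{s_{-1}}-\rho_{s_1})\psi_v\Big|\lesssim M,\qquad|F(s_y)-F(u_{t+yw})|\lesssim e_3M. \label{slopes}
\end{equation}

\textsl{Step 4. The segment.} Put $z=w\psi+e_3\psi_v$ and $\eta=\zeta w=1/(10\sqrt{n_3})$. Let $s$ and $s'=s+\zeta z$ be consecutive points of the segment, and let $f=\rho_s-\rho_{s'}$. By Lemma 3.1.3(a), $\int f\,(s\pm\eta\psi)\le0\le\int f\,(s'\pm\eta\psi)$ for all choices of the signs. Hence
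\[
2\eta\Big|\int f\psi\Big|\le\zeta\int fz=\eta\int f\psi+\zeta e_3\int f\psi_v .
\]
This implies $w\int f\psi\le e_3\int f\psi_v$, that is, $\int fz\le2e_3\int f\psi_v$. Summing along the segment and using (\ref{slopes}), we get
\[
\Delta(s_0,z)\le\int(\rho_{s_{-1}}-\rho_{s_1})z\le2e_3\int(\rho_{s_{-1}}-\rho_{s_1})\psi_v\lesssim e_3M .
\]
The first inequality holds because $-\rho_{s_{\pm1}}$ are subgradients of $G$ at $s_{\pm1}=s_0\pm z$. By the second part of (\ref{slopes}), $\Delta_t$ differs from $\Delta(s_0,z)$ by $O(e_3M)$. Thus $\Delta_t\lesssim x^{K+1}(x^{K+4}+\Delta_t)$, and so $\Delta_t\lesssim x^{2K+5}$ for large $j$. This contradicts (\ref{curv}).\qed

\section{SUPREMA OF DECOMPOSABLE CRITERIA}

The superdivergences considered by Broniatowski and Vajda (2009) are suprema of criteria affine in $Q$, and those authors observed that such suprema need not be decomposable. We show that this wider class is not restricted by the line (\ref{line}). With the nets $N_k$ of Section 2, put
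\[
M_k(\theta,Q)=\max_{\tau,\tau'\in N_k}\Big[(Q-P_\theta)\cdot(p_\tau-p_{\tau'})-\tfrac14\|\tau-\tau'\|^2-\varepsilon_k^2\Big]^+
\]
and
\[
\bar{\fD}(P_\theta,Q)=\sup_ka_kM_k(\theta,Q),\qquad a_0=1,\quad a_{k+1}=\frac{a_k\varepsilon_k^2}{3B^2}.
\]
This criterion does not depend on $n$ and is continuous in $\theta$. Let $\bar\theta_n$ be a measurable minimizer of $\bar{\fD}(P_\theta,P_n)$ over $\Theta$.

\paragraph{Theorem 4.1.}
In every family of class $\alpha$, for all $n$, $\theta_0$ and $Q$,
\[
\Prob_Q\big(\|\bar\theta_n-\theta_0\|\ge r\big)\le Ce^{-cnr^2}\qquad\text{if }r\ge C\big[h(Q,P_{\theta_0})+n^{-\alpha/(1+2\alpha)}\big].
\]

\paragraph{Proof.}
We may assume $r\le B$ and choose $j$ with $r/20<\varepsilon_j\le r/10$. Put $\eta=h(Q,P_{\theta_0})$. Let $k\le j$ and $g=p_\tau-p_{\tau'}$ with $\tau,\tau'\in N_k$. If $C$ is large, then (\ref{hell}) gives $|(Q-P_{\theta_0})\cdot g|\le\frac12(\frac14\|g\|^2+\varepsilon_k^2)$. Also $Q\cdot g^2\le2B\|g\|^2+2B^2\eta^2$. By Bernstein's inequality,
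\[
\Prob_Q\big(M_k(\theta_0,P_n)>0\big)\le\exp\big(2A\varepsilon_k^{-1/\alpha}-cn\varepsilon_k^2\big)\le e^{-cn\varepsilon_k^2/2}.
\]
So, outside an event of the asserted probability, $M_k(\theta_0,P_n)=0$ for all $k\le j$. Since $M_k\le2B\le2B^2$ for every $k$, we then have $\bar{\fD}(P_{\theta_0},P_n)<a_j\varepsilon_j^2$.

Let $\|\theta-\theta_0\|\ge10\varepsilon_j$. Take $\tau,\tau'\in N_j$ within $\varepsilon_j$ of $\theta_0$ and $\theta$, respectively. Then $\|g\|\ge8\varepsilon_j$ and
\[
(P_{\theta_0}-P_\theta)\cdot g\ge\|g\|^2-2\varepsilon_j\|g\|\ge\tfrac34\|g\|^2,\qquad(P_n-P_{\theta_0})\cdot g\ge-\tfrac14\|g\|^2-\varepsilon_j^2 .
\]
Hence $M_j(\theta,P_n)\ge\frac14\|g\|^2-2\varepsilon_j^2>\varepsilon_j^2$, and $\theta$ is not a minimizer.\qed

\paragraph{Remark 4.1.}
Bounds of this kind are known for the test-based estimators of Birg\'e (1983), and, in other metrics or under other complexity conditions, for the estimators of Yatracos (1985) and Baraud et al.\ (2017). The criterion $\bar{\fD}$ arranges such tests by scale. It is included to show that independence of $n$ is not an obstacle by itself.

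\paragraph{Conclusion 4.1.}
In the family $\cP_\alpha$, a decomposable pseudodistance independent of $n$ can reach the minimax rate exponent only with a bias exponent at most $4\alpha/(1+2\alpha)<1$. Linear bias together with that rate requires giving up either decomposability or independence of the sample size. In the family of Theorem 3.3.1, one of the two must be given up merely to attain the minimax rate.

\paragraph{Problem 4.1.}
The families of Section 3 are not convex, and our lower bounds say nothing about the full ball $\mathcal H_\alpha$. It remains to decide whether every convex family of class $\alpha$ admits a contrast with bias exponent $1$ and rate exponent $\alpha/(1+2\alpha)$, and to find the best exponent $\delta$ in Theorem 3.3.1.

\section*{REFERENCES}
\begin{description}\small\itemsep0pt
\item Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \textsl{Invent. Math.} 207, 425--517.
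\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. \textsl{Biometrika} 85, 549--559.
\item Bellec, P. C. (2017). Optimal exponential bounds for aggregation of density estimators. \textsl{Bernoulli} 23, 219--248.
\item Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \textsl{Z. Wahrsch. Verw. Gebiete} 65, 181--237.
\item Birg\'e, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. \textsl{Probab. Theory Related Fields} 97, 113--150.
\item Broniatowski, M. and Vajda, I. (2009). Several applications of divergence criteria in continuous families. arXiv:0911.0937.
\item Chatterjee, S. (2014). A new perspective on least squares under convex constraint. \textsl{Ann. Statist.} 42, 2340--2381.
\item Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy $Q$-aggregation. \textsl{Ann. Statist.} 40, 1878--1905.
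\item Feller, W. (1971). \textsl{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, New York.
\item Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. \textsl{J. Amer. Statist. Assoc.} 102, 359--378.
\item Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. \textsl{Ann. Statist.} 49, 2642--2671.
\item Kolmogorov, A. N. and Tikhomirov, V. M. (1961). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. \textsl{Amer. Math. Soc. Transl.} (2) 17, 277--364.
\item Kur, G. and Rakhlin, A. (2021). On the minimal error of empirical risk minimization. arXiv:2102.12066.
\item Lambert, N. S., Pennock, D. M. and Shoham, Y. (2008). Eliciting properties of probability distributions. \textsl{Proc. 9th ACM Conf. on Electronic Commerce}, 129--138.
\item Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \textsl{Ann. Statist.} 1, 38--53.
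\item Savage, L. J. (1971). Elicitation of personal probabilities and expectations. \textsl{J. Amer. Statist. Assoc.} 66, 783--801.
\item Singh, S., Uppal, A., Li, B., Li, C.-L., Zaheer, M. and P\'oczos, B. (2018). Nonparametric density estimation under adversarial losses. \textsl{Adv. Neural Inf. Process. Syst.} 31.
\item Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \textsl{Ann. Statist.} 23, 339--362.
\item Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \textsl{Ann. Statist.} 13, 768--774.
\end{description}

\end{document}
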